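# Evaluation of Active Feature Acquisition Methods beyond Positivity: A Characterization of Horizon-free Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An active feature acquisition (AFA) agent must be evaluated on retrospective records that lack many of the features it would request. Existing guarantees rest on positivity, the probability that a record contains everything the agent acquires. This probability decays exponentially with the number of acquisitions. We determine which agents can be evaluated despite this decay. Let each feature be recorded independently with probability $q$, and leave the distribution of features and label unrestricted. Let $\gamma_q$ be the best worst-case probability of *guessing* a deterministic agent's whole trajectory from one record. Evaluation with an arbitrary classifier requires at least order $1/\gamma_q$ records. Conversely, at any rate above $q$, it suffices to have a number of records that depends only on $\gamma_q$, the accuracy and the gap between the rates. The horizon, the number of features and their alphabets play no role. Guessing and evaluation therefore have the same critical recording rate for every family of agents, and every value in $(0,1)$ occurs as such a rate. The main tool shows that estimable functions of the features can be multiplied at a dimension-free cost. It also yields a characterization for fixed classifiers and randomized agents.

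## 1 Introduction

Diagnostic tests are expensive and sometimes harmful. An AFA agent orders them one at a time, choosing each in light of the earlier results, and then passes its findings to a classifier. Before such a system is used, its expected cost has to be estimated from records in which someone else decided what to measure. Von Kleist et al. [1, 2] call this problem active feature acquisition performance evaluation (AFAPE).

Their semi-offline reinforcement learning (RL) view removes the need for complete cases: a record is usable whenever it contains the features that the agent acquires. This remains demanding. If features are recorded independently at rate $q$ and the agent makes $H$ acquisitions, the usable fraction is $q^H$. For some systems the loss is unavoidable, for example when the classifier computes the parity of $H$ bits. Others can be evaluated from a dataset that contains no usable record at all. Positivity does not distinguish the two cases.

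### 1.1 Paper Goal

We ask what condition should replace positivity. We require it to be i) necessary for every estimator and ii) sufficient for evaluation with a sample size that does not grow with the horizon or the number of features. We place no restriction on the agent's decision rule or on the data distribution.

The answer is that one must be able to guess the agent's trajectory from a single record with probability bounded away from zero. The guess may be wrong almost every time, and the guesser need not know when it is right. The two directions match up to an arbitrarily small increase in the recording rate.

### 1.2 Paper Outline and Contributions

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 introduces the trajectory guessing view and proves the characterization (Theorem 1). The theorem also gives quantitative bounds, which agree up to polynomials in the number of features, $1/\gamma$ and $1/\varepsilon$ for agents that only decide when to stop.

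Section 5 treats a fixed classifier and a possibly randomized agent. Such a system can be evaluated precisely when its cost can be approximated from boundedly many independent records of the same individual, each reduced to one bit (Theorem 2). The dataset still needs only one record per individual.

Section 6 covers missing-at-random (MAR) and missing-not-at-random (MNAR) scenarios. Section 7 gives examples and shows that every critical rate occurs (Theorem 3).

## 2 Background and Related Methods

### 2.1 Active Feature Acquisition Performance Evaluation (AFAPE)

The semi-offline estimators of [1, 2] exploit the fact that measuring a feature does not change it, as does earlier work on testing regimes [3, 4]. Kobayashi et al. [5] combine this approach with tabular foundation models. For learning an agent under independent missingness, Rezvan et al. [6] prove sample bounds that are exponential in the acquisition budget. Berrett [7] derives efficient estimators in fixed dimension when complete cases are available. None of these works determines which agents can be evaluated when the probability of covering a trajectory is negligible.

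### 2.2 Estimation from Randomly Erased Data

The closest results concern lossy population recovery [8–11]. They show that the probability of one prescribed string can be estimated from erased records with a dimension-free sample size. In AFAPE terms, this handles one prescribed trajectory. An agent, however, may spread its probability over exponentially many trajectories. Kou et al. [12] ask which classes can be learned from erased records, and settle the case of halfspaces with a margin. To our knowledge, no characterization for arbitrary agents or arbitrary costs was known.

Simulation-extrapolation [13] and its missing data version [14] add noise and extrapolate in the noise level. Our main step holds the recording rate fixed and extrapolates in the *correlation between two missingness patterns*.

### 2.3 Analytic Tools

Lemma 1 is a standard extrapolation bound in the style of [9, 10, 15], and Lemma 2 is the population recovery argument in the form that we need. We use the Fourier formula for correlated sets [16] and the duality between linear estimators and two-point bounds [10]. Lemma 4 is modeled on reverse hypercontractivity [17] and on Talagrand's inductive concentration inequalities [18]. The agents in Theorem 3 are built from tree codes [19, 20].

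## 3 AFAPE Problem Definition

### 3.1 Retrospective Data

The complete feature vector $X$ takes values in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_i$ has at most $m$ elements. The label is $Y\in\{-1,1\}$. The law of $(X,Y)$ is arbitrary.

Let $\mu_q$ be the law of a random subset of $[d]$ that contains each index independently with probability $q$. The partial record $x_R$ consists of the set $R$ and the values $(x_i)_{i\in R}$. We observe $n$ independent copies of $(X_R,Y)$ with $R\sim\mu_q$.

### 3.2 AFA and Classification Process

A deterministic agent $\pi$ chooses the next feature, or stops, as a function of the values acquired so far. Its *trajectory* $\ell(x)$ lists the features acquired on input $x$ and their values. Let $\mathcal L$ be the set of possible trajectories and $A_\ell$ the set of features acquired in $\ell$. The horizon is $H=\max_\ell|A_\ell|$.

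Let $\operatorname{dist}(x,\ell)$ count the features in $A_\ell$ on which $x$ and $\ell$ disagree. Then

$$\ell(x)=\ell\iff \operatorname{dist}(x,\ell)=0. \tag{1}$$

The classifier sees the trajectory. After rescaling, any combination of acquisition and misclassification costs therefore has the form $c(\ell(X),Y)$ with $c\in[0,1]$.

### 3.3 Problem Definition: Horizon-free Evaluation

For a known cost $f:\mathcal X\times\{-1,1\}\to[0,1]$, the target is $J=\mathbb E[f(X,Y)]$. Let $n_q(f,\varepsilon)$ be the least $n\ge1$ for which some estimator satisfies

$$\Pr(|\hat J-J|>\varepsilon)\le 1/3\quad\text{under every law of }(X,Y).$$

Let $n_q(\pi,\varepsilon)$ be the largest value of $n_q(f,\varepsilon)$ over all costs $f(x,y)=c(\ell(x),y)$.

A family of agents, or of costs, is *evaluable at rate $q$* if these sample sizes are bounded over the family for every $\varepsilon>0$. Members of a family may have different values of $d$, $m$ and $H$.

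### 3.4 Assumptions

- *Static features and no direct effect:* As in [1], measurements are exact and alter neither the features nor the label.
- *Independent missingness:* The set $R\sim\mu_q$ is independent of $(X,Y)$, and $q$ is known. Section 6 relaxes this assumption.

Throughout, $0<p<q<1$ and $0<\varepsilon\le1/5$. Logarithms are natural unless a base is shown.

## 4 Trajectory Guessing View

### 4.1 Problem Reformulation

**Definition 1** (Guessing probability). A *guesser* $D$ maps each partial record $z$ to a probability vector $(D_\ell(z))_{\ell\in\mathcal L}$. The guessing probability of $\pi$ is

$$\gamma_q(\pi)=\max_D\ \min_{x\in\mathcal X}\ \mathbb E_{R\sim\mu_q}\big[D_{\ell(x)}(x_R)\big].$$

A family of agents is *guessable at rate $q$* if $\inf_\pi\gamma_q(\pi)>0$.

Positivity corresponds to one particular guesser, which runs the agent and gives up at the first missing feature. It shows that $\gamma_q\ge q^H$. Other guessers can be exponentially better.

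### 4.2 Characterization

**Theorem 1** (Guessing characterizes evaluation). *Every deterministic agent $\pi$ satisfies the following bounds, in which $C$ depends only on $p$ and $q$.*

*(a) Necessity:*

$$n_q(\pi,\varepsilon)\ge\frac{1}{113\,\gamma_q\,\varepsilon^2}.$$

*(b) Sufficiency, for all $d$, $m$ and $H$: with $K=1+\lceil\log_2(\gamma_p^{-1}\log(4/\varepsilon))\rceil$,*

$$\log n_q(\pi,\varepsilon)\le\Big(\frac{60K}{q-p}\Big)^K.$$

*(c) With $L=\log(1/(\gamma_p\varepsilon))$,*

$$\log n_q(\pi,\varepsilon)\le C\,L\log\Big(2+\frac{dm}{L}\Big).$$

*(d) If there are $N$ distinct sets $A_\ell$, then $n_q(\pi,\varepsilon)\le\big(N/(\gamma_p\varepsilon)\big)^C$.*

Parts (a) and (b) immediately give the following statement.

**Corollary 1** (Equality of critical rates). *A family of agents that is evaluable at rate $q$ is guessable at rate $q$. A family that is guessable at rate $p$ is evaluable at every rate $q>p$.*

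Parts (c) and (d) extend this correspondence to growing sample sizes at fixed $\varepsilon$. For bounded $m$, it holds with "bounded" replaced by "quasi-polynomial in $d$" or by "$e^{o(d)}$", for both $n$ and $1/\gamma$. An agent that follows a fixed order and only decides when to stop has $N\le d+1$. For such agents the correspondence also holds with "polynomial in $d$".

We prove (a) here and (b) in Section 4.3. Parts (c) and (d) are proved in Appendix B.

**Proof of Theorem 1(a).** By the minimax theorem, there is a law $\nu$ of $X$ under which the posterior of the trajectory satisfies $\mathbb E[\max_\ell\nu(\ell\mid X_R)]=\gamma_q$. For signs $s\in\{-1,1\}^{\mathcal L}$, put $b_s(z)=\sum_\ell s_\ell\,\nu(\ell\mid z)$. Averaging over independent uniform signs gives

$$\mathbb E_s\,\mathbb E\big[b_s(X_R)^2\big]=\mathbb E\sum_\ell\nu(\ell\mid X_R)^2\le\gamma_q.$$

Fix signs with $\mathbb E[b_s(X_R)^2]\le\gamma_q$. Use the classifier $\ell\mapsto s_\ell$ with zero-one cost.

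Compare two laws, both with $X\sim\nu$. In the first, $Y$ is an independent uniform sign. In the second, $\mathbb E[Y\mid X]=5\varepsilon s_{\ell(X)}$. The two values of $J$ differ by $5\varepsilon/2$. An $\varepsilon$-accurate estimator therefore forces the two laws of the dataset to have total variation distance at least $1/3$.

The likelihood ratio of one record is $1+5\varepsilon Yb_s(X_R)$. Its $\chi^2$ divergence, and hence its Kullback–Leibler divergence, is at most $25\varepsilon^2\gamma_q$. Pinsker's inequality gives $1/9\le25n\varepsilon^2\gamma_q/2$. ∎

### 4.3 Estimation

For a vector-valued function $w$ of the partial record, write $\mathcal E_qw(x)=\mathbb E_{R\sim\mu_q}[w(x_R)]$.

**Definition 2** (Estimable function). A vector-valued function $F$ on $\mathcal X$ is *$(q,M,\delta)$-estimable* if some $w$ satisfies $\|w(z)\|_1\le M$ for all $z$ and $\|\mathcal E_qw(x)-F(x)\|_1\le\delta$ for all $x$.

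Let $e_\ell$ denote a standard basis vector of $\mathbb R^{\mathcal L}$. If $x\mapsto e_{\ell(x)}$ is $(q,M,\varepsilon/2)$-estimable, we use the empirical average

$$J_{\textit{Guess}}=\hat{\mathbb E}_n\Big[\sum_\ell w_\ell(X_R)\,c(\ell,Y)\Big].$$

Its bias is at most $\varepsilon/2$ and its summands are bounded by $M$. By Chebyshev's inequality,

$$n_q(\pi,\varepsilon)\le\lceil12M^2/\varepsilon^2\rceil. \tag{2}$$

We construct $w$ by guessing, verifying and normalizing. Two preliminary facts are needed.

*Thinning.* Let $(S,S')$ be a random pair of sets with $S\cup S'\sim\mu_r$ and $r\le q$. Then $(x_S,x_{S'})$ can be simulated from $x_R$, $R\sim\mu_q$. To do so, keep each element of $R$ with probability $r/q$, and draw $(S,S')$ conditionally on its union being the resulting set. Averaging out the simulation turns any statistic of $(x_S,x_{S'})$ into a function of $x_R$ with the same mean and the same norm bound.

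**Lemma 1** (Extrapolation). *For $\eta,\delta\in(0,1)$ and every $d$, there is a finitely supported signed measure $\xi$ on $[1-\eta,1]$, of total variation at most $\delta^{-4/\eta}$, such that*

$$\Big|\int\rho^j\,\xi(d\rho)-\mathbb I(j=0)\Big|\le\delta\qquad(j=0,\dots,d).$$

The proof is in Appendix A. In the next two lemmas, $0<p<p+\eta<1$ and $\delta\in(0,1)$.

*1) Verifying a guess:*

Wrong guesses can be canceled in expectation.

**Lemma 2** (Verification). *Let $u$ take values in $\mathbb R^{\mathcal L}$ with $\|u(z)\|_1\le M$. Then $x\mapsto(\mathcal E_pu(x))_{\ell(x)}\,e_{\ell(x)}$ is $(p+\eta,\ M\delta^{-4/\eta},\ M\delta)$-estimable.*

**Proof.** For $\rho\in[1-\eta,1]$, draw $S\sim\mu_p$ and $V\sim\mu_{1-\rho}$ independently. Their union has rate at most $p+\eta$. The vector with entries

$$u_\ell(x_S)\ \mathbb I(x\text{ agrees with }\ell\text{ on }V\cap A_\ell)$$

has norm at most $M$, and its entries have means $(\mathcal E_pu(x))_\ell\,\rho^{\operatorname{dist}(x,\ell)}$. Apply thinning and integrate against $\xi$. By Eq. (1) and Lemma 1, the error is at most $\delta\|\mathcal E_pu(x)\|_1\le M\delta$. ∎

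*2) Multiplying estimable functions:*

Applied to a guesser, Lemma 2 gives $\kappa(x)e_{\ell(x)}$, where $\kappa(x)$ is the probability of a correct guess. We would like to divide by $\kappa(x)$. However, $\kappa(x)$ may depend on missing features that the agent never acquires, so it is unknown even after a correct guess. The difficulty resembles heterogeneous detection in capture–recapture studies [21].

Independent records of the same individual would give access to powers of $\kappa(x)$. The next lemma obtains these powers from one record. We write $\odot$ for the entrywise product.

**Lemma 3** (Products). *Let $u$ and $v$ take values in $\mathbb R^I$ for a finite set $I$, with $\|u(z)\|_1,\|v(z)\|_1\le M$. Then $\mathcal E_pu\odot\mathcal E_pv$ is $(p+\eta,\ M^2\delta^{-4/\eta},\ M^2\delta)$-estimable.*

**Proof.** Let $\rho\in[1-\eta,1]$ and $S\sim\mu_p$. Obtain $S'$ by redrawing each membership indicator of $S$, independently with probability $1-\rho$, from the Bernoulli$(p)$ law. The union has rate $p+(1-\rho)p(1-p)\le p+\eta$. By thinning, one record at rate $p+\eta$ provides $u(x_S)\odot v(x_{S'})$, which has norm at most $M^2$.

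Fix $x$. The functions

$$\chi_T(S)=\prod_{i\in T}\frac{\mathbb I(i\in S)-p}{\sqrt{p(1-p)}},\qquad T\subseteq[d],$$

form an orthonormal basis under $\mu_p$, and $\mathbb E[\chi_T(S')\mid S]=\rho^{|T|}\chi_T(S)$. Let $\hat u_T,\hat v_T\in\mathbb R^I$ be the coefficients of $S\mapsto u(x_S)$ and $S\mapsto v(x_S)$ in this basis. Then

$$\mathbb E\big[u(x_S)\odot v(x_{S'})\big]=\sum_T\rho^{|T|}\,\hat u_T\odot\hat v_T.$$

The term $T=\emptyset$ is the desired product. After integration against $\xi$, Lemma 1 bounds the error by

$$\delta\sum_T\|\hat u_T\odot\hat v_T\|_1\ \overset{*_1}{\le}\ \delta\Big(\sum_T\|\hat u_T\|_2^2\Big)^{1/2}\Big(\sum_T\|\hat v_T\|_2^2\Big)^{1/2}\ \overset{*_2}{\le}\ \delta M^2,$$

where

- $*1)$ is the Cauchy–Schwarz inequality;
- $*2)$ is Parseval's identity together with $\|\cdot\|_2\le\|\cdot\|_1$. ∎

*3) Normalizing the weights:*

**Proof of Theorem 1(b).** Let $D$ be an optimal guesser at rate $p$, and let $\kappa(x)=(\mathcal E_pD(x))_{\ell(x)}\in[\gamma_p,1]$. Define

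$$F_j(x)=\big[1-(1-\kappa(x))^{2^j}\big]e_{\ell(x)},\qquad\text{so that}\qquad F_{j+1}=2F_j-F_j\odot F_j.$$

Set $\eta=(q-p)/K$ and $\tau=4^{-K}\varepsilon$, and let

$$p_j=p+(j+1)\eta,\qquad\log M_j=(15/\eta)^{j+1}\log(1/\tau).$$

We claim that $F_j$ is $(p_j,M_j,4^j\tau)$-estimable for $0\le j\le K-1$.

For $j=0$, apply Lemma 2 with $u=D$ and $\delta=\tau$. Suppose that $w$ witnesses the claim for some $j<K-1$, and put $G=\mathcal E_{p_j}w$. Thinning provides $2G$ without error at rate $p_{j+1}$. Lemma 3, with $\delta=\tau/M_j^2$, provides $G\odot G$ with error $\tau$. Since $M_j\ge1/\tau\ge3$, the resulting statistic for $2G-G\odot G$ has norm at most

$$2M_j+M_j^2\,(M_j^2/\tau)^{4/\eta}\le M_j^{3+12/\eta}\le M_{j+1}.$$

Moreover,

$$(2G-G\odot G)-F_{j+1}=(G-F_j)\odot\big(2\cdot\vec 1-2F_j-(G-F_j)\big).$$

The entries of $F_j$ lie in $[0,1]$ and $\|G-F_j\|_1\le4^j\tau\le1$. The entries of the second factor are thus at most $3$ in absolute value. The total error is at most $3\cdot4^j\tau+\tau\le4^{j+1}\tau$, which proves the claim.

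At $j=K-1$ the error is $\varepsilon/4$. The choice of $K$ also gives $(1-\kappa(x))^{2^{K-1}}\le\varepsilon/4$. Hence $e_{\ell(x)}$ is $(q,M_{K-1},\varepsilon/2)$-estimable.

As $M_{K-1}\ge4/\varepsilon$, Eq. (2) gives $n_q\le M_{K-1}^4$. Finally, $K\ge2$ and $\log(1/\tau)=(K-1)\log4+\log(4/\varepsilon)\le2^K$. Therefore

$$\log n_q\le4\,(30/\eta)^K\le(60/\eta)^K.\qquad∎$$

## 5 Retest View for Fixed Classifiers and Randomized Agents

An agent that is not guessable may still be evaluable with a particular classifier. We now consider an arbitrary cost $f$. This includes randomized agents, for which $f(x,y)$ is the cost averaged over the agent's own randomness.

### 5.1 Problem Reformulation

A *one-bit test* is a map $h$ from partial records to $[0,1]$. Running it on $x$ at rate $q$ means drawing a fresh $R\sim\mu_q$ and reporting a Bernoulli$(h(x_R))$ bit.

**Definition 3** (Retest number). Let $k_q(f,\varepsilon)$ be the least $k\ge1$ with the following property. For each label $y$, there are $k$ one-bit tests and a map $\phi:\{0,1\}^k\to[0,1]$ such that, for every $x$, the bits from independent runs satisfy

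$$\mathbb E\,|\phi(B_1,\dots,B_k)-f(x,y)|\le\varepsilon.$$

Like Definition 1, this describes a prediction task for one individual and involves no population.

### 5.2 Characterization

**Theorem 2** (Retesting characterizes evaluation). *For every cost $f$, with $K=1+\lceil\log_2k_p(f,\varepsilon)\rceil$,*

$$k_q(f,4\varepsilon)\le\Big\lceil\frac{16\,n_q(f,\varepsilon)^2}{\varepsilon^4}\Big\rceil,\qquad\log n_q(f,4\varepsilon)\le8\Big(\frac{30K}{q-p}\Big)^K\log\frac1\varepsilon.$$

*Thus, a family of costs that is evaluable at rate $q$ has bounded retest numbers at rate $q$, for each accuracy. A family with bounded retest numbers at rate $p$, for each accuracy, is evaluable at every rate $q>p$.*

The proof is in Appendix C.

One consequence is that weak prediction suffices for accurate evaluation. Consider a deterministic system, and suppose that its binary decision can be predicted from one record at rate $p$ with probability at least $1/2+\delta$, for every $x$. Majority voting gives $k_p=O(\delta^{-2}\log(1/\varepsilon))$ for its misclassification cost. Its error rate can then be estimated to any accuracy with a horizon-free sample size at every rate $q>p$.

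## 6 Missing-at-random (MAR) and Missing-not-at-random (MNAR) Scenarios

**Proposition 1** (Other missingness mechanisms). *The sample size upper bounds in Theorems 1 and 2 hold in both of the following cases.*

*(i) The features are considered in the order $1,\dots,d$. Given $(X,Y)$ and the earlier decisions, feature $i$ is recorded with probability $\lambda_i\ge q$. Here $\lambda_i$ is a known function of $Y$, of the record of the earlier features, and of $X_i$.*

*(ii) The features are recorded independently of each other and of $(X,Y)$, with unknown rates $q_i\ge q'>q$. In this case, the failure probability increases by at most $2d\,e^{-n(q'-q)^2/2}$.*

**Proof.** In case (i), keep each recorded entry with probability $q/\lambda_i$. This probability can be computed whenever the entry is recorded. Given $(X,Y)$ and all earlier recording and thinning decisions, entry $i$ survives with probability exactly $q$. The surviving set therefore has law $\mu_q$ and is independent of $(X,Y)$.

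In case (ii), let $N_i$ be the number of records containing feature $i$. Draw $N_i'\sim\operatorname{Bin}(n,q)$ independently, and keep the feature in a uniformly chosen set of $N_i'$ of these records. The result can be coupled to an exact rate-$q$ dataset so that they agree unless $N_i'>N_i$ for some $i$. Hoeffding's inequality at the midpoint $n(q+q')/2$ bounds the probability of this event. ∎

Case (i) covers conditionally independent MAR missingness given always observed covariates, which are listed first. It also covers a physician who reacts to earlier results, and known MNAR self-masking.

## 7 Examples

### 7.1 Agents with Few Abnormal Results

Suppose that each acquisition has a designated normal result, which may depend on the history, and that no trajectory contains more than $k$ other results. Run the agent on the record and substitute the normal result for each missing value. This guess is correct whenever the abnormal results were recorded, so $\gamma_q\ge q^k$.

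For fixed $k$, these agents are evaluable at every positive rate, whatever their horizon. In comparison, suppose that $X$ is concentrated on a trajectory of length $H$. Then all semi-offline inverse probability weights of [1] for the final cost vanish with probability at least $1-nq^H$.

### 7.2 Rule-based Alarms

Suppose that a system predicts disease when at least one of arbitrarily many rules fires, and that each rule involves at most $t$ features. The test "some rule visibly fires" never accepts a negative case. It accepts each positive case with probability at least $p^t$. The misclassification cost thus has $k_p\le\lceil p^{-t}\log(1/\varepsilon)\rceil$. For fixed $t$ it is evaluable at every positive rate, even if the trajectory is not guessable.

### 7.3 Agents with a Critical Recording Rate

**Theorem 3** (Every critical rate occurs). *For every $r\in(0,1)$ there are agents $\pi_d$ of horizon $d$, which acquire the features in a fixed order and only decide when to stop, such that*

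$$\gamma_q(\pi_d)\ge\frac{q\,(q-r)}{1-r}\quad\text{for }q>r,\qquad\gamma_q(\pi_d)\le e^{-\Omega(d)}\quad\text{for }q<r.$$

*This family is evaluable at every rate above $r$ and requires exponentially many records at every rate below $r$.*

The proof is in Appendix D.

## 8 Discussion and Future Work

*1) Does positivity indicate whether an agent can be evaluated?* The agents in Theorem 3 all have worst-case coverage probability $q^d$. So does the agent that tests $d$ binary features until the first positive result. At a given rate, some of these families need a bounded sample and others need an exponential one.

*Conclusion:* Poor positivity is not evidence that evaluation is infeasible. A small guessing probability is, for the worst classifier.

*2) Can the estimator be used to choose an agent?* Consider a finite collection $\Pi$ of agent–classifier pairs with a common lower bound on $\gamma_p$. Section 4.3 gives a common weight bound $M$. By Hoeffding's inequality, $8M^2\varepsilon^{-2}\log(6|\Pi|)$ records make all estimates $\varepsilon$-accurate with probability at least $2/3$. The empirical minimizer is then within $2\varepsilon$ of the best pair.

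*Conclusion:* Optimization over guessable agents is horizon-free apart from the factor $\log|\Pi|$.

*3) Are the sample size bounds sharp?* Not in general. With $\Lambda=\gamma_p^{-1}\log(4/\varepsilon)$, Theorem 1(b) reads $\log n_q\le\Lambda^{O(\log\log\Lambda)}$. This is too large for direct practical use. We do not know whether a bound polynomial in $1/(\gamma_p\varepsilon)$ holds for every agent.

For Theorem 2, a polynomial bound is impossible. The misclassification cost of the parity of $d$ bits has $k_p=O(d\log(d/\varepsilon))$, because each bit can be tested separately. Yet it needs $q^{-d}/3$ records for any accuracy below $1/2$. Indeed, for uniform $X$, only a complete case distinguishes a label equal to the parity from its negative.

*Conclusion:* The critical rate is determined exactly, while the optimal sample size above it remains open.

We also leave open the behavior at the critical rate itself, and a two-sided characterization under general dependent missingness.

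## 9 Conclusion

Under independent missingness and without assumptions on the data distribution, horizon-free evaluation of deterministic AFA agents has the same critical recording rate as guessing their trajectories. For a fixed system, guessing is replaced by one-bit retesting. Both results rest on the fact that a single incomplete record, taken at a slightly higher rate, can stand in for several independent tests of the same individual.

## Appendix A. Proof of Lemma 1

We use the two-constants theorem [22]. It states that if $G$ is analytic with $|G|\le1$ in a domain, is continuous up to the boundary, and satisfies $|G|\le t\le1$ on a boundary set of harmonic measure $\omega$ seen from $z_0$, then $|G(z_0)|\le t^\omega$.

Take the unit disc with the slit $[1-\eta,1]$ removed, and put $h=\eta/(2-\eta)$. The map

$$z\mapsto\sqrt{\Big(\frac{1-z}{1+z}\Big)^2-h^2}$$

sends this domain conformally onto the right half-plane. It sends the slit to $[-ih,ih]$ and the origin to $\sqrt{1-h^2}$. The harmonic measure of the slit from the origin is therefore $(2/\pi)\arcsin h\ge\eta/4$.

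Let $M=\delta^{-4/\eta}$. For $b\in\mathbb R^{d+1}$ with $\|b\|_1\le1$, define

$$t(b)=\max_{\rho\in[1-\eta,1]}\Big|\sum_{j=0}^db_j\rho^j\Big|\le1.$$

The two-constants theorem gives $|b_0|\le t(b)^{\eta/4}\le\delta+Mt(b)$. The last inequality follows by considering $t(b)\le1/M$ and $t(b)>1/M$ separately.

Let $\mathcal C$ be the convex hull of the vectors $\pm M(1,\rho,\dots,\rho^d)$ for $\rho\in[1-\eta,1]$. This set is compact. By the minimax theorem,

$$\min_{a\in\mathcal C}\|e_0-a\|_\infty=\max_{\|b\|_1\le1}\big(b_0-Mt(b)\big)\le\delta.$$

A minimizer is a finite convex combination of the generating vectors, and its signed coefficients define $\xi$. ∎

## Appendix B. Proof of Theorem 1(c) and (d)

### B.1 A Completion Inequality

Fix $0<p<s<1$. For $W\subseteq[d]$, let $W^\downarrow$ keep each element of $W$ independently with probability $p/s$.

**Lemma 4** (Completion). *There is an integer $\beta=\beta(p,s)\ge2$ with the following property. For every $d$ and every $g:2^{[d]}\to[0,\infty)$, there is a map $T:2^{[d]}\to2^{[d]}$ such that every $h:2^{[d]}\to[0,\infty)$ satisfies*

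$$\mathbb E_{W\sim\mu_s}\Big[g(W)^\beta\,2^{-|T(W)|}\,h\big((W\cup T(W))^\downarrow\big)^\beta\Big]\ge(\mathbb E_{\mu_s}g)^\beta\,(\mathbb E_{\mu_p}h)^\beta. \tag{3}$$

*The expectation on the left includes the thinning.*

**Proof.** *One coordinate.* The claim is trivial if either mean is zero. Otherwise normalize both means to one. Using subscripts $0$ and $1$ for $\emptyset$ and $\{1\}$, write

$$h_0=1-pu,\quad h_1=1+(1-p)u,\qquad g_0=1-sv,\quad g_1=1+(1-s)v.$$

Put $\theta=(s-p)/2$ and $c=\min\{p,1-s,\theta\}$.

If $v<-\theta$, take $T\equiv\{1\}$. Since $\max(h_0,h_1)\ge1$, the event $W=\emptyset$ contributes at least

$$\tfrac12(1-s)\min\{p/s,\,1-p/s\}\,(1+s\theta)^\beta.$$

This is at least one when $\beta$ is large enough in terms of $p$ and $s$.

If $v\ge-\theta$, take $T\equiv\emptyset$. The variable $Z=g(W)h(W^\downarrow)$ takes the values $g_0h_0$, $g_1h_0$ and $g_1h_1$ with probabilities $1-s$, $s-p$ and $p$. Its mean is $1+p(1-s)uv$. When $uv\ge0$, Jensen's inequality gives $\mathbb E[Z^\beta]\ge1$. When $uv<0$, there are three cases:

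- If $u<0<v$, then $g_1h_0\ge1+p|u|+(1-s)v$.
- If $v<0$ and $u\ge|v|$, then $g_1h_1\ge1+(s-p)u-u|v|\ge1+\theta u$.
- If $v<0$ and $0<u<|v|$, then $g_0h_0\ge1+(s-p)|v|-u|v|\ge1+\theta|v|$.

In each case, $Z-1\ge c\max(|u|,|v|)$ with probability at least $c$. For $z\ge0$ we have $z^\beta\ge1+\beta(z-1)+\binom\beta2(z-1)_+^2$. Hence, for $\beta\ge1+2/c^3$,

$$\mathbb E[Z^\beta]\ge1-\beta|uv|+\binom\beta2c^3|uv|\ge1.$$

The choice of $T$ depended on $g$ only.

*Induction.* For $b\in\{0,1\}$, let $g^b$ and $h^b$ be the restrictions obtained by setting the first membership indicator to $b$. Denote their means under $\mu_s$ and $\mu_p$ by $\bar g_b$ and $\bar h_b$, respectively. On coordinate $1$, let $T$ follow the one-coordinate rule for $(\bar g_0,\bar g_1)$. On the other coordinates, let it follow the map for $g^b$, where $b=\mathbb I(1\in W)$.

Condition on $b$ and on the indicator $b'$ that coordinate $1$ belongs to the thinned set. By induction, the other coordinates contribute at least $\bar g_b^{\,\beta}\,\bar h_{b'}^{\,\beta}$. The one-coordinate inequality now gives Eq. (3). ∎

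### B.2 Proof of Part (c)

Let $s=(p+q)/2$ and let $D$ be an optimal guesser at rate $p$. Define the probability vector $\psi(x_W)=\mathbb E[D(x_{W^\downarrow})]$, where the expectation is over the thinning only. Put

$$\tau=(\gamma_p\varepsilon/4)^\beta,\qquad t=\lfloor\log_2(1/\tau)\rfloor.$$

For a partial record $z$, consider all $z'$ obtained by filling in at most $t$ missing entries with arbitrary values. List every trajectory $\ell$ for which some such $z'$ has $\psi_\ell(z')\ge\tau$. The list has at most $M=\tau^{-1}\binom{dm+t}{t}$ members.

Fix $x$, and let $\mathcal B$ be the set of $W$ for which the list of $x_W$ omits $\ell(x)$. For $W\in\mathcal B$ and every set $T$,

$$2^{-|T|}\,\psi_{\ell(x)}(x_{W\cup T})<\tau.$$

This follows from the definition of the list if $|T|\le t$, and from $2^{-|T|}<\tau$ otherwise. Apply Lemma 4 with $g=\mathbb I_{\mathcal B}$ and $h(S)=D_{\ell(x)}(x_S)$. Since $h^\beta\le h$, we obtain $\mu_s(\mathcal B)^\beta\gamma_p^\beta\le\tau$. Hence $\mu_s(\mathcal B)\le\varepsilon/4$.

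Now apply Lemma 2 at rate $s$ to the indicator vector of the list, with $\eta=q-s$ and $\delta=\varepsilon/(4M)$. It shows that $e_{\ell(x)}$ is $(q,\ M(4M/\varepsilon)^{4/\eta},\ \varepsilon/2)$-estimable. By Eq. (2), $\log n_q=O(\log(M/\varepsilon))$. Finally, $L\le t=O(L)$ and

$$\log M\le\log(1/\tau)+t\log\big(e(1+dm/t)\big)=O\big(L\log(2+dm/L)\big).$$

All implied constants depend only on $p$ and $q$. ∎

### B.3 Proof of Part (d)

Fix $x^0\in\mathcal X$ and an optimal guesser $D$ at rate $p$. Let $x^\ell$ agree with $\ell$ on $A_\ell$ and with $x^0$ elsewhere. Then $a_\ell=(\mathcal E_pD(x^\ell))_\ell\ge\gamma_p$.

For a set $A$, let $z^A$ be the partial record $z$ with its recorded values outside $A$ replaced by those of $x^0$. Define $u_\ell(z)=D_\ell(z^{A_\ell})/a_\ell$. Grouping the trajectories by $A_\ell$ shows that $\|u(z)\|_1\le N/\gamma_p$.

If $\ell(x)=\ell$, then $(x_R)^{A_\ell}=(x^\ell)_R$, so $(\mathcal E_pu(x))_\ell=1$. Apply Lemma 2 with $\eta=q-p$ and $\delta=\varepsilon\gamma_p/(2N)$, and then Eq. (2). ∎

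## Appendix C. Proof of Theorem 2

The label is observed, so both constructions can be carried out for each $y$ separately. We write $f(x)$ for $f(x,y)$.

**From evaluation to retests.** Let $n=n_q(f,\varepsilon)$ and $M=4n/\varepsilon$. For a signed measure $\sigma$ on $\mathcal X$, let $\sigma\mathcal E_q$ be the induced measure on partial records, and let $\sigma f=\int f\,d\sigma$.

If two laws $P,P'$ induce record laws at total variation distance less than $1/(3n)$, then $|Pf-P'f|\le2\varepsilon$. Otherwise, the estimator would distinguish two laws of the dataset whose distance is less than $1/3$.

By the minimax theorem,

$$\min_{\|w\|_\infty\le M}\|f-\mathcal E_qw\|_\infty=\max_{\|\sigma\|_1\le1}\big(\sigma f-M\|\sigma\mathcal E_q\|_1\big). \tag{4}$$

We show that the right side is at most $3\varepsilon$. It suffices to consider $\|\sigma\mathcal E_q\|_1\le1/M$. Write $\sigma=aP-bP'$ with probability measures $P,P'$, where $a,b\ge0$ and $a+b\le1$. Total mass is preserved, so $|a-b|\le1/M$.

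If $a\le\varepsilon$, then $\sigma f\le\varepsilon$. Otherwise $a\|(P-P')\mathcal E_q\|_1\le2/M$, so the two record laws have total variation distance at most $1/(M\varepsilon)=1/(4n)$. It follows that

$$\sigma f=a(Pf-P'f)+(a-b)P'f\le2\varepsilon+1/M\le3\varepsilon.$$

Take a minimizer $w$ in Eq. (4), and run the test $(1+w/M)/2$ independently $k=\lceil M^2/\varepsilon^2\rceil$ times. If $\bar B$ is the average bit, then $M(2\bar B-1)$ has mean $\mathcal E_qw(x)$ and standard deviation at most $\varepsilon$. Clipping it to $[0,1]$ gives a map $\phi$ with expected absolute error at most $4\varepsilon$.

**From retests to evaluation.** Let $k=k_p(f,\varepsilon)$, with tests $h_1,\dots,h_k$ and map $\phi$. The probability of each bit pattern is a product of $k$ factors, each equal to $\mathcal E_ph_i$ or $\mathcal E_p(1-h_i)$. Pad this product to $2^K$ factors with ones. Set

$$\eta=(q-p)/K,\qquad\tau=2^{-k}4^{-K}\varepsilon,\qquad\log M_j=(15/\eta)^j\log(1/\tau).$$

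We claim that every product of $2^j$ factors is $(p+j\eta,M_j,4^j\tau)$-estimable for $0\le j\le K$. This is immediate for $j=0$.

For the induction step, let $F$ and $F'$ be two such products. Let $G$ and $G'$ be the means of their estimating statistics. Since $F,F'\in[0,1]$ and $4^j\tau\le1$, we have $|GG'-FF'|\le3\cdot4^j\tau$. Lemma 3, with $\delta=\tau/M_j^2$, estimates $GG'$ with error $\tau$ and norm at most $M_j^{2+12/\eta}\le M_{j+1}$. This proves the claim.

Summing over the $2^k$ patterns shows that $x\mapsto\mathbb E[\phi(B_1,\dots,B_k)]$ is $(q,2^kM_K,\varepsilon)$-estimable. Hence $f$ is $(q,2^kM_K,2\varepsilon)$-estimable. Chebyshev's inequality gives

$$n_q(f,4\varepsilon)\le\big\lceil 4^kM_K^2/\varepsilon^2\big\rceil\le M_K^4,$$

where we used $2^k/\varepsilon\le M_K/4$. The stated bound follows from $\log(1/\tau)\le2^{K+1}\log(1/\varepsilon)$. ∎

## Appendix D. Proof of Theorem 3

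**Construction.** Features take values in a finite field. Call position $i$ *free* if $\lfloor ri\rfloor>\lfloor r(i-1)\rfloor$, and a *check* otherwise. An interval of length $t$ contains at most $\lceil rt\rceil$ free positions.

Check $i$ passes if $x_i=\sum_ja_{ij}x_j$, where $j$ ranges over the free positions and $a_{ij}=0$ for $j>i$. A prefix is *valid* if all its checks pass. The agent reads the features in order and stops at the first failed check, or at position $d$.

Choose the coefficients so that $(a_{i_sj_t})_{s,t\le k}$ is nonsingular whenever $j_1<\dots<j_k$ are free, $i_1<\dots<i_k$ are checks, and $j_t<i_t$ for all $t$. Each such determinant contains its diagonal monomial, so it is a nonzero polynomial in the coefficients. The product of these determinants has a non-root over any field whose size exceeds its degree.

**Rates above $r$.** Call the prefix $[j]$ *covered* if $|R\cap I|\ge r|I|$ for every interval $I\subseteq[j]$ ending at $j$. The fractions of missing entries in these intervals form a reverse martingale with mean $1-q$. By Doob's maximal inequality,

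$$\Pr([j]\text{ is covered})\ge1-\frac{1-q}{1-r}=\frac{q-r}{1-r}.$$

In a covered prefix, each such interval contains at least as many recorded checks as missing free positions. Suppose that the missing free positions are $j_1<\dots<j_k$. Then the last $k$ recorded checks in the prefix, $i_1<\dots<i_k$, satisfy $j_t<i_t$. By nonsingularity, at most one valid prefix of length $j$ agrees with the record.

The guesser looks for the first recorded check $j$ such that exactly one valid prefix of length $j-1$ agrees with the record and $x_j$ fails the check for that prefix. It outputs that prefix followed by $x_j$. If there is no such $j$, it outputs a valid string of length $d$ that agrees with the record, or an arbitrary trajectory if there is none.

The guesser cannot stop before the first true failure, since until then the true prefix is valid and agrees with the record. If this failure occurs at $j$, the guess is correct whenever $[j-1]$ is covered and $j\in R$. These two events are independent. If there is no failure, the guess is correct whenever $[d]$ is covered. Thus $\gamma_q\ge q(q-r)/(1-r)$.

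**Rates below $r$.** Let $X$ be uniform on the valid strings of length $d$. They form a vector space of dimension $\lfloor rd\rfloor$, and each has its own trajectory. Given $X_R$, the vector $X$ is uniform on an affine space of dimension at least $\lfloor rd\rfloor-|R|$. By Hoeffding's inequality,

$$\gamma_q\le\mathbb E\min\big\{1,2^{|R|-\lfloor rd\rfloor}\big\}=e^{-\Omega(d)}.$$

The claims about evaluation follow from Theorem 1(a) and (b), with any $p\in(r,q)$ in the latter. ∎
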